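# A POTENTIAL REDUCTION NEWTON METHOD FOR TAME CONSTRAINED EQUATIONS: CONVERGENCE OF ITERATES AND SHARP RATE EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Pang proved that the accumulation points of their potential reduction Newton method solve the underlying constrained equation. We apply their iteration, with centering parameters bounded away from 0 and 1, to a system with one extra variable, and retain all conclusions of their theorem. If the equation is tame (for example, semialgebraic), then for almost every choice of an anchor vector the iterates either tend to infinity or converge to a solution. In the latter case the residual is $O(1/(k\log k))$, provided the Jacobian is Lipschitz on bounded sets. No regularity of the solution is assumed, and the exponent of $k$ is optimal for this method. For monotone complementarity problems in symmetric matrices, their iteration, with at most one added variable, has bounded iterates exactly when a solution exists. For solvable affine problems of this kind, its worst-case complexity is of order $\varepsilon^{-1/2}$.

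**Key words.** constrained equation, potential reduction, Newton method, o-minimal structure, rate of convergence, complementarity problem

**AMS subject classifications.** 65K05, 65H10, 90C33

## 1. Introduction.

Given a closed set $\Omega\subset\Re^n$ and a continuous map $H:\Omega\to\Re^n$, the constrained equation (CE) $(\Omega,H)$ asks for a vector $x$ with
$$H(x)=0,\qquad x\in\Omega .$$
Building on [23], Monteiro and Pang [17] proposed a damped Newton method that keeps $H(x^k)$ in the interior of a convex set $S$. Their main result [17, Theorem 3] states that $\{H(x^k)\}$ is bounded and that every accumulation point of $\{x^k\}$ is a solution. Under properness assumptions, it adds that $H(x^k)\to0$ and that $\{x^k\}$ is bounded. It gives neither convergence of $\{x^k\}$ nor a rate.

This theory is presented in [8, Chapter 11] and was extended to inexact directions in [5]. For generalized Nash equilibrium problems, the hybrid method of [4] converges quadratically under a local error bound, and Dreves [3] derives linear and superlinear rates for a potential reduction algorithm. Fast methods are also available for semidefinite programs [15, 16] and for corank-one singular polynomial systems [13]. Tameness has been used to prove convergence of exact central paths [2, 9]. We know of no result giving convergence of the iterates, or a rate, for general CEs without regularity at the solution.

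Section 2 supplies such a result (Theorem 2). We run the iteration of [17], with centering parameters bounded away from 0 and 1, on a lifted system that depends on an anchor vector $v$. Each step still requires one linear system with matrix $H'(x^k)$. For a tame CE and almost every $v$, the iterates converge to a solution unless they tend to infinity. If they converge and $H'$ is Lipschitz on bounded sets, then $\|H(x^k)\|=O(1/(k\log k))$. The solution may be singular and nonisolated, and no Łojasiewicz exponent enters the rate. Without the lifting, the iterates can oscillate even for a proper polynomial map.

Section 3 treats monotone complementarity problems in symmetric matrices, without tameness or genericity. There, after adding one variable if necessary, solvability replaces the strict feasibility needed for boundedness in [17, Theorem 5]. We also prove rates, and lower bounds showing that our exponents are sharp. These lower bounds concern the present method only. Section 4 addresses a question raised in [17, section 2.1] about general convex cones.

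All vector norms are Euclidean, and matrices carry the Frobenius norm and the trace inner product $\bullet$. A cone is *proper* if it is closed, convex, pointed, and has nonempty interior. The dual of a cone $K$ is $K^*$. The map $H$ is *proper with respect to* $E$ if compact subsets of $E$ have compact preimages in $\Omega$. We write $\mathcal S^n$, $\mathcal S^n_+$, and $\mathcal S^n_{++}$ for the symmetric, positive semidefinite, and positive definite matrices, and $X\circ Y\equiv(XY+YX)/2$. The letters $c,C$ denote positive constants, independent of the iteration index, that may change from line to line. The relation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$.

## 2. The method and its convergence.

This section has five parts. The first three analyze the iteration of [17] for systems whose residuals lie in a cone. The fourth bounds the inverse Jacobian of a tame map. The fifth converts an arbitrary CE into a conic system and proves the main theorem.

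### 2.1. Assumptions.

On the CE we impose the first three assumptions of [17].

(A1) $\Omega$ has nonempty interior.

(A2) There is a closed convex set $S\ni0$ such that $\Omega_{\mathcal I}\equiv\{x\in\Omega:H(x)\in\operatorname{int}S\}$ is nonempty and contained in $\operatorname{int}\Omega$.

(A3) On $\Omega_{\mathcal I}$, the map $H$ is $C^1$ and its Jacobian is nonsingular.

A *conic system* consists of a proper cone $K\subset\Re^m$, a nonempty open set $\mathcal O\subset\Re^m$, and a map $G:\mathcal O\to\operatorname{int}K$ with the following properties.

(B1) $G$ is $C^1$ and its Jacobian is nonsingular.

(B2) If $z^j\in\mathcal O$, $z^j\to z$, and $G(z^j)\to u\in\operatorname{int}K$, then $z\in\mathcal O$.

(B3) There is a unit vector $\ell\in K^*$ such that $\ell^TG(z')\ge\ell^T[G(z)+G'(z)(z'-z)]$ for all $z,z'\in\mathcal O$.

A *barrier* for $K$ is a $C^2$ function $B$ on $\operatorname{int}K$ that has positive definite Hessian, tends to $\infty$ at every boundary point, and satisfies $B(su)=B(u)-\nu\log s$ for some $\nu>0$ and all $s>0$. Every proper cone has one, namely the logarithm of its characteristic function [10].

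Fix a barrier and a scalar $\delta>0$. Let $a$ be the minimizer of $\|u\|^2/2+B(u)$, so that $a=-\nabla B(a)$, and let $P$ be the orthogonal projector onto the span of $a$. For $u\in\operatorname{int}K$, put $\hat u\equiv u/\|u\|$ and
$$p(u)\equiv(\nu+\delta)\log\|u\|+B(u)=\delta\log\|u\|+B(\hat u),\qquad \chi(u)\equiv-\nabla B(u)^TPu. \tag{1}$$
The function $\chi$ is invariant under positive scaling. The inequality $\chi\ge\nu$ below is familiar from conic programming; see [18].

**LEMMA 1.** *For every $u\in\operatorname{int}K$:*

(a) $-\nabla B(u)\in\operatorname{int}K^*$ *and* $a^Tu\ge c\|u\|$;

(b) $\chi(u)\ge\nu$, $\ \|u\|\,\|\nabla p(u)\|\le C\chi(u)$, *and* $B(\hat u)\le C+\nu\log\chi(u)$;

(c) $\nabla p(u)^Tu=\delta$ *and* $\nabla p(u)^TPu\le\delta+\nu-\chi(u)$.

*Proof.* Homogeneity gives $\nabla B(u)^Tu=-\nu$, and hence $\|a\|^2=\nu$. For $w\in\operatorname{int}K$, use the inequality $B(sw)\ge B(u)+\nabla B(u)^T(sw-u)$ with $\nu\log s=B(w)-B(u)$. This yields
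$$-\nabla B(u)^Tw\ge\nu\exp\big([B(u)-B(w)]/\nu\big). \tag{2}$$
Thus $-\nabla B$ takes values in $K^*$. It is an open map, so its values, including $a$, lie in $\operatorname{int}K^*$. This proves (a).

Multiplying (2) for the pairs $(u,a)$ and $(a,u)$ gives $\chi\ge\nu$. By (a), $\chi(u)\ge c\|u\|(-\nabla B(u)^Ta)$. Since $a\in\operatorname{int}K$, the last factor is at least $c\|\nabla B(u)\|$, which gives the second inequality in (b). Bounding the same factor by (2), with $u=\hat u$, gives the third. Finally, (c) follows from $\nabla p(u)=(\nu+\delta)u/\|u\|^2+\nabla B(u)$. □

### 2.2. The algorithm.

The tolerance $\eta_0$ is specified in Lemma 2. For $\eta=0$ the iteration is that of [17, section 2.3]. Inexact directions are allowed as in [5].

**Step 0.** (Initialization) Choose $z^0\in\mathcal O$, scalars $\alpha,\beta\in(0,1)$ and $\eta\in[0,\eta_0]$, and a sequence $\{\sigma_k\}\subset[\sigma_-,\sigma_+]\subset(0,1)$. Set $k=0$.

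**Step 1.** (Direction) With $u^k\equiv G(z^k)$, find $d^k$ such that $r^k\equiv G'(z^k)d^k$ satisfies
$$\|u^k+r^k-\sigma_kPu^k\|\le\eta\|u^k\|.$$

**Step 2.** (Line search) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $z^k+td^k\in\mathcal O$ and
$$p(G(z^k+td^k))-p(u^k)\le\alpha t\,\nabla p(u^k)^Tr^k .$$

**Step 3.** (Update) Set $z^{k+1}=z^k+t_kd^k$, increase $k$, and go to Step 1.

We omit a stopping test and study the infinite sequence. It is well defined because, by the next lemma, $d^k$ is a descent direction.

**LEMMA 2.** *There are $\eta_0\in(0,(1-\sigma_+)/2]$, $c_1>0$, and $c_2\in(0,1)$, depending only on $K,B,\delta,\sigma_\pm$, such that*
$$\nabla p(u^k)^Tr^k\le-c_1\chi(u^k),\qquad \ell^T(u^k+r^k)\ge c_2\,\ell^Tu^k,\qquad\|r^k\|\le2\|u^k\|.$$

*Proof.* Drop the index $k$ and put $2c_1=\min\{(1-\sigma_+)\delta/\nu,\ \sigma_-\}$. By Lemma 1,
$$\nabla p(u)^Tr\le-(1-\sigma)\delta-\sigma(\chi(u)-\nu)+C\eta\chi(u)\le-(2c_1-C\eta)\chi(u).$$
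Since $\ell^Ta\ge\operatorname{dist}(a,\operatorname{bd}K)$, Lemma 1(a) gives $\ell^T(u+r)\ge(c\sigma_--\eta)\|u\|$. The first two claims follow for small $\eta_0$. The third follows from $\|(I-\sigma P)u\|\le\|u\|$. □

### 2.3. Convergence for conic systems.

A level set of $p$ contains points whose directions are arbitrarily close to $\operatorname{bd}K$. Part (a) of the next theorem shows that the Armijo rule nevertheless keeps the residuals away from those directions. Define
$$\pi_k\equiv\exp(p(u^k)/\delta),\qquad e_k(t)\equiv G(z^k+td^k)-u^k-tr^k .$$

**THEOREM 1.** *For a conic system, the following statements hold.*

(a) *All $\hat u^k$ lie in a compact set $Q\subset\operatorname{int}K$.*

(b) *We have $\pi_k\asymp\|u^k\|$ and $\pi_{k+1}\le e^{-ct_k}\pi_k$. Consequently, for $\theta>0$,*
$$\sum_{j\ge k}t_j\|u^j\|\le C\|u^k\|,\qquad \pi_{k+1}^{-\theta}-\pi_k^{-\theta}\ge c\,\theta\,t_k\pi_k^{-\theta}. \tag{3}$$

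(c) *There is $\gamma\in(0,1]$ with the following property. If $0<h\le\gamma$, and $\|e_k(t)\|\le\gamma t\|u^k\|$ for every $t\in(0,h]$ such that $[z^k,z^k+td^k]\subset\mathcal O$, then $t_k\ge\beta h$.*

(d) *Either $u^k\to0$ or $\|z^k\|\to\infty$.*

*The set $Q$ and the constants depend only on $K,B,\ell,\hat u^0$, and $\alpha,\delta,\sigma_\pm$. Condition* (B2) *is needed only for sequences in the union of the segments $[z^k,z^k+d^k]$.*

*Proof.* Consider the scale-invariant function
$$\Gamma(u)\equiv p(u)-\delta\log\ell^Tu\ \ge\ B(\hat u).$$
By (B3) and Lemma 2,
$$\ell^Tu^{k+1}\ge(1-t_k+t_kc_2)\,\ell^Tu^k\ge c_2^{\,t_k}\,\ell^Tu^k .$$
Combining this with the Armijo inequality gives
$$\Gamma(u^{k+1})-\Gamma(u^k)\le t_k\big[\delta\log(1/c_2)-\alpha c_1\chi(u^k)\big].$$
Hence $\Gamma$ can increase only when $\chi(u^k)<\delta\log(1/c_2)/(\alpha c_1)$, and then by at most $\delta\log(1/c_2)$. By Lemma 1(b), the unit vectors satisfying this bound on $\chi$ lie in a compact subset of $\operatorname{int}K$, on which $\Gamma$ is bounded. So $\Gamma(u^k)$, and with it $B(\hat u^k)$, is bounded above. This proves (a).

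By (a) and (1), $\pi_k\asymp\|u^k\|$. The Armijo inequality gives $p(u^{k+1})\le p(u^k)-\alpha c_1\nu t_k$, so $\pi_{k+1}\le e^{-ct_k}\pi_k$. As $t_k\le1$, we get $t_k\pi_k\le C(\pi_k-\pi_{k+1})$, and summation gives the first part of (3). The second part follows from $e^y\ge1+y$.

To prove (c), choose $\varrho>0$ so that the closed $\varrho$-neighborhood $Q'$ of $Q$ lies in $\operatorname{int}K$. Drop the index $k$. By homogeneity and Taylor's theorem, there is $C_1$ such that $\|\nabla p(u)\|\le C_1/\|u\|$ and
$$p(u+y)-p(u)\le\nabla p(u)^Ty+C_1\|y\|^2/\|u\|^2\quad\text{whenever }\|y\|\le\varrho\|u\|.$$
Let $\gamma=\min\{1,\ \varrho/3,\ (1-\alpha)c_1\nu/(10C_1)\}$. As long as $t\le h$ and $[z,z+td]\subset\mathcal O$, we have $\|G(z+td)-u\|\le3t\|u\|$. Thus $G(z+td)$ stays in the compact set $\|u\|Q'$. By (B2) and the openness of $\mathcal O$, the whole segment $[z,z+hd]$ therefore lies in $\mathcal O$. For $t\le h$,
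$$p(G(z+td))-p(u)\le t\nabla p(u)^Tr+C_1\gamma t+9C_1t^2\le\alpha t\nabla p(u)^Tr .$$
Every $t\in(0,h]$ thus passes the test of Step 2, and (c) follows.

Suppose that (d) fails. By (b), $\inf_k\|u^k\|>0$ and $\sum_kt_k<\infty$. Along some subsequence, $z^k\to\bar z$ and $u^k\to\bar u$. By (a), $\bar u\in\operatorname{int}K$, so $\bar z\in\mathcal O$. By (B1), along this subsequence the $d^k$ are bounded and $e_k(t)=o(t)$ uniformly. Then (c) bounds the corresponding $t_k$ away from zero, a contradiction. □

### 2.4. Tame equations.

We call the CE *tame* if, for every $R$, the graph of $H$ over $\{x\in\Omega:\|x\|<R\}$ is definable in an o-minimal structure on the real field. This holds, for example, when $\Omega$ is semialgebraic and $H$ is either semialgebraic or analytic near $\Omega$ [7]. Every such structure has an o-minimal expansion in which the logarithm is definable [21], and we work in that expansion.

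We use the following standard facts [6, 7].

1. Discrete definable sets are finite, and the finite members of a definable family have bounded cardinality.
2. A definable function on an open subset of $\Re^m$ is $C^1$ off a relatively closed definable set of dimension less than $m$. Its graph has dimension $m$.
3. For a nonempty definable set $A$, $\dim(\operatorname{cl}A\setminus A)<\dim A$.
4. If a definable set $A\subset\Re^n\times\Re$ has dimension at most $n$, then the points of $\Re^n$ with an infinite fiber form a definable set of dimension less than $n$.
5. A definable subset of $\Re^n$ has dimension less than $n$ exactly when its interior is empty. Its closure then has measure zero.

"Generic" will mean outside a closed definable set of dimension less than $n$. A *box at $v$* is a set $V\times(0,\bar\tau)$, where $V$ is an open ball centered at $v$. The next two lemmas are in the spirit of the generalized Sard theorems of [12, 14].

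**LEMMA 3.** *Let $U\subset\Re^n$ be an open ball and let $g:U\times(0,1)\to\Re$ be definable. For generic $v\in U$:*

(a) *$g$ is $C^1$ on a box at $v$, and $g(w,\tau)$ has a limit in $[-\infty,\infty]$ as $(w,\tau)\to(v,0)$;*

(b) *if $g$ is bounded, then $\nabla_wg$ and $(\tau\log\tau)\,\partial_\tau g$ are bounded on a box at $v$.*

*Proof.* Let $\Sigma$ be the exceptional set in fact 2, so that $\dim\Sigma\le n$. By fact 3, $(v,0)\notin\operatorname{cl}\Sigma$ for generic $v$. For such $v$, the function $g$ is $C^1$ on a box.

The cluster values of $g/(1+|g|)$ at $(v,0)$ then form a nonempty connected set, since this set is a decreasing intersection of compact intervals. It is also the fiber over $(v,0)$ of $\operatorname{cl}A\setminus A$, where $A$ is the graph of $g/(1+|g|)$. By facts 2–4, this fiber is finite for generic $v$. It is therefore a single point, which proves (a).

For (b), apply (a) to each $\partial g/\partial w_j$ and to $(\tau\log\tau)\partial_\tau g$, all defined as zero on $\Sigma$. It suffices to show that their limits are generically finite.

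Suppose that the limit of $\partial g/\partial w_j$ is $+\infty$ on a set with nonempty interior. This set contains a compact segment of generic points parallel to the $j$th axis. By compactness, $\partial g/\partial w_j(\cdot,\tau)\to+\infty$ uniformly on the segment. Integration along the segment contradicts the boundedness of $g$. The value $-\infty$ is excluded in the same way, and fact 5 applies.

If the limit of $(\tau\log\tau)\partial_\tau g$ at $v$ were nonzero, then for small $\tau$ the derivative $\partial_\tau g(v,\tau)$ would have constant sign and modulus at least $c/(\tau|\log\tau|)$. This function is not integrable at $0$, so $g(v,\cdot)$ would be unbounded. □

**LEMMA 4.** *Let the CE be tame and satisfy* (A1)–(A3), *and let $U\subset\operatorname{int}S$ be an open ball. Almost every $v\in U$ has the following property. For each positive integer $R$, there are a box at $v$, a constant $C$, and a finite set $F$ such that*
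$$\|H'(x)^{-1}\|\le C/\tau,\qquad\|H'(x)^{-1}H(x)\|\le C/|\log\tau| \tag{4}$$
*whenever $x\in\Omega$, $\|x\|<R$, and $H(x)=\tau w$ with $(w,\tau)$ in the box. Moreover, $\operatorname{dist}(x,F)\to0$ uniformly over such $x$ as $(w,\tau)\to(v,0)$.*

*Proof.* A countable union of null sets is null, so we may fix $R$. For $(w,\tau)\in U\times(0,1)$ we have $\tau w\in\operatorname{int}S$. Hence the set
$$A(w,\tau)\equiv\{x\in\Omega:\|x\|<R,\ H(x)=\tau w\}$$
lies in $\Omega_{\mathcal I}$ and is discrete by (A3). By fact 1, its cardinality is a bounded definable function of $(w,\tau)$. Let $\Phi_i(w,\tau)$ be its $i$th point in lexicographic order, or $0$ if there is no such point.

Apply Lemma 3 to the cardinality and to the components of the finitely many maps $\Phi_i$. For generic $v$, there is a box on which the cardinality is continuous, hence constant, and every $\Phi_i$ is $C^1$. For $i$ not exceeding the cardinality, differentiating $H(\Phi_i(w,\tau))=\tau w$ gives
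$$\tau H'(\Phi_i)^{-1}=\partial_w\Phi_i,\qquad H'(\Phi_i)^{-1}H(\Phi_i)=\tau\,\partial_\tau\Phi_i .$$
Lemma 3(b) now yields (4). Take for $F$ the set of limits of the $\Phi_i$ at $(v,0)$. □

### 2.5. The main result.

Assume (A1)–(A3) and let $x^0\in\Omega_{\mathcal I}$ be arbitrary. Choose $\rho>0$ so that the closed ball of radius $2\rho$ about $H(x^0)$ lies in $\operatorname{int}S$. An *anchor* is any vector $v$ with $\|v-H(x^0)\|<\rho$. Put
$$D\equiv\{w:\|w-v\|\le\rho\},\qquad T\equiv\{\tau w:0<\tau\le1,\ w\in D\}\subset\operatorname{int}S .$$
With $\omega(\tau)\equiv\rho/(1-\log\tau)$, define the *lifted system* by
$$G(x,\tau)\equiv\Big(\frac{H(x)-\tau v}{\omega(\tau)},\ \tau\Big),\qquad K\equiv\{(y,\tau):\|y\|\le\tau\},$$
$$\mathcal O\equiv\{(x,\tau)\in\Omega_{\mathcal I}\times(0,2):\|H(x)-\tau v\|<\tau\omega(\tau)\}.$$
We use the barrier $B(y,\tau)=-\log(\tau^2-\|y\|^2)$, for which $P(y,\tau)=(0,\tau)$, and start at $z^0=(x^0,1)$.

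The equation $H(x)=\tau v$ is the classical Newton homotopy [1], and treating the parameter as an unknown is common in smoothing methods [19]. The weight $\omega$ has two roles. It tends to zero, which forces $H(x^k)/\tau_k\to v$, and it does so slowly enough to match the second bound in (4).

Statements (a)–(c) below recover, for this sequence, the conclusions of [17, Theorem 3]. Properness is needed only over the thin set $T$. Statements (d) and (e) are the principal additions.

**THEOREM 2.** *Assume* (A1)–(A3), *and let $\{(x^k,\tau_k)\}$ be generated by the algorithm applied to the lifted system. Let $E$ be any closed set containing $\{H(x^k)\}$, for instance $E=S$. For every anchor:*

(a) *$\{H(x^k)\}$ is bounded, and either $H(x^k)\to0$ or $\|x^k\|\to\infty$. In particular, every accumulation point of $\{x^k\}$ solves the CE.*

(b) *If $H$ is proper with respect to $E\cap T$, then $H(x^k)\to0$.*

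(c) *If $H^{-1}(E\cap T)$ is bounded, in particular if $H$ is proper with respect to $E$, then $\{x^k\}$ is bounded.*

*If the CE is tame, then for almost every anchor:*

(d) *Either $\|x^k\|\to\infty$, or the whole sequence $\{x^k\}$ converges to a solution.*

(e) *In the latter case, if $H'$ is Lipschitz on bounded subsets of $\Omega_{\mathcal I}$, then*
$$\|H(x^k)\|=O\Big(\frac1{k\log k}\Big).$$
*If in addition $\{H'(x^k)^{-1}\}$ is bounded, then $H(x^k)\to0$ R-linearly.*

*Proof.* The matrix $G'$ is block triangular with diagonal blocks $H'(x)/\omega(\tau)$ and $1$, so (B1) holds. Condition (B3) holds with $\ell=(0,1)$.

Write $d^k=(dx^k,d\tau_k)$. Since $\tau_k\le\|u^k\|\le\sqrt2\tau_k$, Step 1 gives $|d\tau_k+(1-\sigma_k)\tau_k|\le\sqrt2\eta\tau_k$. Hence $-2\tau_k\le d\tau_k<0$, and $\tau\le1$ on all search segments. Suppose that points of $\mathcal O$ with $\tau\le1$ converge to $(x,\tau)$ and that their images converge in $\operatorname{int}K$. Then $x\in\Omega$, $0<\tau\le1$, and $\|H(x)-\tau v\|<\tau\omega(\tau)$. Thus $H(x)\in T$, and $(x,\tau)\in\mathcal O$ by (A2). This is the required part of (B2), so Theorem 1 applies.

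By the definition of $\mathcal O$,
$$H(x^k)=\tau_kw^k,\qquad\|w^k-v\|<\omega(\tau_k)\le\rho . \tag{5}$$
Thus $H(x^k)\in E\cap T$. Since $E\cap\operatorname{cl}T$ is compact, (c) follows. Theorem 1(d) says that $\tau_k\to0$ or $\|x^k\|\to\infty$, which gives (a). If $\tau_k\ge\tau_*>0$ for all $k$, then $H(x^k)$ stays in the compact set $E\cap\{\tau w:\tau_*\le\tau\le1,\ w\in D\}$. Under the hypothesis of (b), $\{x^k\}$ would then be bounded, contrary to Theorem 1(d). This proves (b).

We next estimate the direction. Drop the index $k$ and put
$$\lambda(\tau)=1/\omega(\tau),\qquad b=H(x)-\tau v,\qquad \dot b=H'(x)dx-d\tau\,v .$$
The first block of $r$ is $\lambda\dot b+\lambda'(\tau)d\tau\,b$. We have $\|r\|\le3\tau$, $\|b\|\le\tau\omega$, and $|\lambda'(\tau)d\tau|\le2/\rho$. Therefore $\|\dot b\|\le5\tau\omega$, and
$$\Big\|H'(x)dx-\frac{d\tau}{\tau}H(x)\Big\|=\Big\|\dot b-\frac{d\tau}\tau b\Big\|\le7\tau\omega(\tau). \tag{6}$$

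Now let $v$ have the property of Lemma 4, and suppose that $\{x^k\}$ has an accumulation point $\bar x$. Then $\tau_k\to0$, and $w^k\to v$ by (5). Fix an integer $R>\|\bar x\|+1$. By Lemma 4 and (6), along the large indices with $\|x^k\|<R$,
$$\|dx^k\|\le C\omega(\tau_k)\to0,\qquad\operatorname{dist}(x^k,F)\to0 . \tag{7}$$
In particular, $\bar x\in F$. Take any $\epsilon\in(0,1/2)$ such that no other point of $F$ lies within $3\epsilon$ of $\bar x$. If $k$ is large and $\|x^k-\bar x\|\le\epsilon$, then (7) gives $\|x^{k+1}-\bar x\|\le2\epsilon$ and $\operatorname{dist}(x^{k+1},F)\le\epsilon$. The point of $F$ nearest to $x^{k+1}$ must be $\bar x$, so $\|x^{k+1}-\bar x\|\le\epsilon$. By induction the sequence eventually stays within $\epsilon$ of $\bar x$. This proves (d).

For (e), let $k$ be large and let $t\le1/4$ satisfy $[z^k,z^k+td^k]\subset\mathcal O$. Then $\tau+t\,d\tau\in[\tau/2,\tau]$, so $\lambda(\tau+t\,d\tau)\le2\lambda(\tau)$. Since $\lambda''(\tau)=1/(\rho\tau^2)$ and $H'$ is Lipschitz,
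$$\lambda(\tau+t\,d\tau)=\lambda(\tau)+t\lambda'(\tau)d\tau+O(t^2),$$
$$H(x+t\,dx)-(\tau+t\,d\tau)v=b+t\dot b+O(t^2\|dx\|^2).$$
Multiplying these expansions yields
$$\|e_k(t)\|\le Ct^2\big(\tau_k\omega(\tau_k)+\|dx^k\|^2/\omega(\tau_k)\big). \tag{8}$$
By (7), the right side is at most $Ct^2\omega(\tau_k)$. Theorem 1(c) then gives $t_k\ge c\tau_k/\omega(\tau_k)$. Since $\pi_k\asymp\tau_k$, inequality (3) implies
$$1/\pi_{k+1}-1/\pi_k\ge c(1-\log\tau_k)$$
for large $k$. Summing gives $\tau_k\le C/k$. Substituting this bound on the right and summing again gives $\tau_k\le C/(k\log k)$, and (5) yields the claimed rate.

If $\{H'(x^k)^{-1}\}$ is bounded, then $\|dx^k\|\le C\tau_k$ by (6). In that case (8) gives $\|e_k(t)\|\le Ct^2\tau_k$, so $t_k\ge c$. Linear convergence follows from Theorem 1(b). □

Statement (d) is false for the unlifted method of [17], as the following example shows.

*Example.* For small $\kappa>0$, let $\phi(x)=\kappa(53x-30x^3+9x^5)$, so that $\phi'(x)=\kappa[8+45(1-x^2)^2]>0$. Define
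$$H(x,\tau)=(\tau\phi(x),\tau),\qquad\Omega=\{(x,\tau):|\phi(x)|\le1,\ \tau\ge0\},$$
and let $S=\{(y,\tau):|y|\le\tau\}$, with the potential (1) for the barrier above. Conditions (A1)–(A3) hold and $H$ is proper on $\Omega$. By (1) and Lemma 1, the remaining assumptions (A4)–(A6) of [17] hold with $\bar\sigma=1$.

Take $\sigma_k=1/2$. At $(\pm1,\tau)$ the exact direction is $(\mp2,-\tau/2)$. The full step changes the potential by $-\delta\log2$, while the directional derivative, which is independent of $\tau$, tends to $-\delta/2$ as $\kappa\to0$. For small $\kappa$ the full step is therefore always accepted. Starting from $(1,1)$, the iterates are $((-1)^k,2^{-k})$.

## 3. Monotone semidefinite complementarity problems.

Let $\Lambda$ be a proper cone and let $f$ be continuous and monotone on $\Lambda$, and $C^1$ on its interior. Consider the problem
$$x\in\Lambda,\qquad f(x)\in\Lambda^*,\qquad x^Tf(x)=0. \tag{9}$$
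We call it *asymptotically feasible* if $\inf\{\|y-f(x)\|:x\in\Lambda,\ y\in\Lambda^*\}=0$.

The next lemma expresses a known principle: iterates stay bounded when infeasibility and complementarity decrease in proportion (see [11] and its references).

**LEMMA 5.** *Let $x^k\in\Lambda$, $y^k\in\Lambda^*$, and $b^k\equiv y^k-f(x^k)$. Suppose that, for a bounded positive sequence $\{\varepsilon_k\}$,*
$$(x^k)^Ty^k\le C\varepsilon_k,\qquad\|b^k\|\le C\varepsilon_k,\qquad(x^k)^Tb^k\ge c\varepsilon_k\|x^k\| .$$
*Then $\{(x^k,y^k)\}$ is bounded if* (9) *is solvable. It is also bounded if* (9) *is asymptotically feasible and $\inf_k\varepsilon_k>0$.*

*Proof.* Let $\bar x\in\Lambda$, $\bar y\in\Lambda^*$, and $\bar b=\bar y-f(\bar x)$. Monotonicity gives
$$(x^k-\bar x)^T(b^k-\bar b)\le(x^k-\bar x)^T(y^k-\bar y)\le(x^k)^Ty^k+\bar x^T\bar y .$$
Hence
$$(c\varepsilon_k-\|\bar b\|)\|x^k\|\le C\varepsilon_k+\bar x^T\bar y+\|\bar x\|(C\varepsilon_k+\|\bar b\|).$$
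In the first case, take a solution, so that $\bar b=0$ and $\bar x^T\bar y=0$. This gives $\|x^k\|\le C(1+\|\bar x\|)$. In the second case, take $\|\bar b\|\le c\inf_k\varepsilon_k/2$. In both cases $y^k=f(x^k)+b^k$ is bounded as well. □

### 3.1. Boundedness and rates.

For the rest of section 3, let $\Lambda=\mathcal S^n_+$. As in [17, section 3.2], take $\Omega=S=K=\mathcal S^n_+\times\mathcal S^n_+$ and
$$H(X,Y)=(M,N)\equiv(X\circ Y,\ Y-f(X)),\qquad B(M,N)=-\log\det M-\log\det N .$$
Then $a=(I,I)$. Conditions (A1)–(A3) hold by [17, Lemma 6], so $G=H$ satisfies (B1) and (B2) on $\mathcal O=\Omega_{\mathcal I}$.

Condition (B3) holds if $L\bullet f$ is concave for some nonzero $L\succeq0$. In particular it holds, with $L=I$, when $f$ is affine. In this situation we apply the algorithm *directly* to $H$. For $\eta=0$ this is exactly the method of [17, Theorem 5].

For other $f$, we append one variable. That is, we use $G(X,Y,\tau)=(H(X,Y),\tau)$ on $\Omega_{\mathcal I}\times(0,\infty)$, with cone $K\times\Re_+$ and barrier $B-\log\tau$. The last coordinate then provides (B3).

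**THEOREM 3.** *In either case, and from any starting point in $\mathcal O$, the following hold.*

(a) *$H(X^k,Y^k)\to0$ if and only if* (9) *is asymptotically feasible.*

(b) *$\{(X^k,Y^k)\}$ is bounded if and only if* (9) *is solvable.*

(c) *If* (9) *is solvable and $f'$ is Lipschitz on bounded subsets of $\mathcal S^n_{++}$, then $\|H(X^k,Y^k)\|\le C/k$.*

(d) *If* (9) *is solvable and $f$ is affine, then $\|H(X^k,Y^k)\|\le C/k^2$. Here $C$ depends only on $n$, the parameters of the algorithm, $\hat u^0$, and upper bounds for $\|u^0\|$, the size of the coefficients of $f$, and the norm of one solution.*

*Proof.* Let $\varepsilon_k=\|u^k\|$. By Theorem 1(a),
$$M^k\succeq c\varepsilon_kI,\qquad N^k\succeq c\varepsilon_kI . \tag{10}$$
Thus Lemma 5 applies. If (9) is asymptotically feasible and $\varepsilon_k\not\to0$, then $\inf_k\varepsilon_k>0$ by Theorem 1(b). The iterates are then bounded, contrary to Theorem 1(d). The converse in (a) is immediate. Solvability gives boundedness by Lemma 5. Conversely, boundedness gives $\varepsilon_k\to0$ by Theorem 1(d), and any accumulation point yields a solution.

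Now assume solvability and drop the index $k$. The direction satisfies
$$X\circ dY+Y\circ dX=R_1,\qquad dY-f'(X)dX=R_2,\qquad\|R_1\|,\|R_2\|\le2\varepsilon .$$
Since $X,Y\succ0$, we can write $dX=X\circ W$ and $dY=Y\circ Z$ with $W,Z\in\mathcal S^n$. We use the identity that underlies the nonsingularity proofs in [20, 22]:
$$\varphi(W)\equiv(X\circ W)\bullet(Y\circ W)=\tfrac12\operatorname{tr}(XWYW)+\tfrac12\operatorname{tr}(MW^2).$$
Both terms are nonnegative, and $\varphi(W)\ge c\varepsilon\|W\|^2$ by (10).

Taking inner products of the first Newton equation with $W$ and with $Z$ gives
$$\varphi(W)=W\bullet R_1-dX\bullet dY,\qquad\varphi(Z)=Z\bullet R_1-dX\bullet dY .$$
By monotonicity and the boundedness of $X$, we have $-dX\bullet dY\le-dX\bullet R_2\le C\varepsilon\|W\|$. The first equation therefore gives $\|W\|\le C$. The second then gives $c\|Z\|^2\le C(\|Z\|+1)$. Consequently,
$$\|dX\|,\|dY\|\le C,\qquad\varphi(W),\varphi(Z)\le C\varepsilon . \tag{11}$$

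Under the hypothesis of (c), it follows that $\|e_k(t)\|\le Ct^2$ on segments in $\mathcal O$. Theorem 1(c) gives $t_k\ge c\varepsilon_k$, and (3) with $\theta=1$ proves (c).

If $f$ is affine, the only nonzero block of $e_k(t)$ is $t^2\,dX\circ dY$. Every eigenvalue of $XY$ is real and equals $y^TMy$ for a unit eigenvector $y$, so it is at least $c\varepsilon$. Hence $X^{-1}\preceq Y/(c\varepsilon)$. For $\tilde X\equiv X^{-1/2}\,dX\,X^{-1/2}$, (11) gives
$$\|\tilde X\|^2\le\operatorname{tr}(XWX^{-1}W)\le2\varphi(W)/(c\varepsilon)\le C .$$
The same bound holds for $\tilde Y\equiv Y^{-1/2}\,dY\,Y^{-1/2}$. Since $\|X^{1/2}Y^{1/2}\|^2=\operatorname{tr}M\le C\varepsilon$,
$$\|dX\,dY\|=\|X^{1/2}\tilde X\,(X^{1/2}Y^{1/2})\,\tilde YY^{1/2}\|\le C\sqrt\varepsilon .$$
Theorem 1(c) now gives $t_k\ge c\sqrt{\varepsilon_k}$, and (3) with $\theta=1/2$ gives the rate in (d). Every constant used depends only on the quantities listed there. □

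### 3.2. Lower bounds.

The first result shows that the exponent $1$ in Theorems 2(e) and 3(c) cannot be increased, even for a fixed polynomial problem. For an integer $q\ge3$ and $X\in\mathcal S^2_+$, write $\xi=X_{11}$ and define
$$f(X)=\operatorname{diag}\big(\xi^{q-1}+2\xi X_{22},\ 1-\xi^2\big).$$
This map is monotone, because $dX\bullet f'(X)dX=((q-1)\xi^{q-2}+2X_{22})\,d\xi^2\ge0$. Its last entry is concave, so the algorithm applies directly. The point $X=I/2$ is strictly feasible.

**THEOREM 4.** *For this $f$, the map $H$ is proper with respect to $S$. Let the algorithm be applied either directly or to the lifted system of section 2.5, with any admissible starting point, parameters, and anchor. Then, for all large $k$,*
$$\|H(X^k,Y^k)\|\ge c\,k^{-q/(q-2)} .$$

*Proof.* On $H^{-1}(S)$ we have
$$\operatorname{tr}M=X\bullet N+\xi^q+(1+\xi^2)X_{22}\ge\xi^q+X_{22}. \tag{12}$$
This proves properness.

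Put $\varepsilon_k=\|H(X^k,Y^k)\|$. For both versions of the algorithm, $\varepsilon_k\to0$ and
$$M^k\succeq c\varepsilon_kI,\qquad\|H'(X^k,Y^k)(dX^k,dY^k)\|\le C\varepsilon_k,\qquad\sum_{j\ge k}t_j\varepsilon_j\le C\varepsilon_k .$$
For the direct version, these facts follow from Theorem 3, (10), Lemma 2, and (3). For the lifted version, they follow from Theorem 2, (5), (6), and (3), because $D$ is a compact subset of $\operatorname{int}S$ and hence $\varepsilon_k\asymp\tau_k$.

By (12), $X^k\to0$ and $X^k_{22}\le C\varepsilon_k$. The identity
$$M_{11}=\xi^q+2\xi^2X_{22}+\xi N_{11}+X_{12}N_{12}$$
thus gives $M^k_{11}=\xi_k^q+o(\varepsilon_k)$. Hence $\xi_k^q\asymp\varepsilon_k$.

Since $N_{22}=Y_{22}-1+\xi^2$, we have
$$N_{22}^{j+1}-N_{22}^j=(\xi_{j+1}-\xi_j)^2+O(t_j\varepsilon_j).$$
Summing over $j\ge i$ yields
$$\sum_{j\ge i}(\xi_{j+1}-\xi_j)^2\le C\xi_i^q . \tag{13}$$

For large $k$, let $i<k$ be the last index with $\xi_i>2\xi_k$. Then $i\to\infty$ as $k\to\infty$. Since $q>2$, (13) gives $\xi_{i+1}\ge\xi_i/2$ for large $i$, and so $\xi_i\le4\xi_k$. By the Cauchy–Schwarz inequality and (13),
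$$\xi_k^2\le(\xi_i-\xi_k)^2\le Ck\,\xi_k^q .$$
Thus $\xi_k^{q-2}\ge c/k$, which is the assertion. □

The second result concerns affine problems. For $0<s\le1/2$, let
$$f_s(X)=\begin{pmatrix}s^2-2sX_{12}&s(X_{11}-\frac12)\\ s(X_{11}-\frac12)&1-s^2\end{pmatrix},\qquad X^0=\operatorname{diag}(\tfrac12,s^2),\quad Y^0=\operatorname{diag}(2s^2,1).$$
The linear part of $f_s$ is skew, so $f_s$ is monotone. Since $f_s(0)\succ0$, the problem is strictly feasible and $X=0$ solves it. Moreover, $H(X^0,Y^0)=s^2(I,I)$.

Theorem 3(d) therefore guarantees a residual below $\varepsilon$ within $O(\varepsilon^{-1/2})$ iterations, uniformly in $s$. We show that this order is attained for $\varepsilon=s^2$.

**THEOREM 5.** *Apply the algorithm directly to $f_s$ from $(X^0,Y^0)$, with $\eta=0$. There are $c,s_0>0$, depending only on $\sigma_\pm$, such that $\|H(X^k,Y^k)\|\ge s^2$ whenever $s\le s_0$ and $k<c/s$.*

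*Proof.* Introduce coordinates $z=(x_1,x_2,x_3,y_1,y_2,y_3)$ by
$$X=\begin{pmatrix}x_1&sx_2\\ sx_2&s^2x_3\end{pmatrix},\qquad Y=\begin{pmatrix}s^2y_1&sy_2\\ sy_2&y_3\end{pmatrix},$$
so that $z^0=(\frac12,0,1,2,0,1)$. The scaled residual
$$g=(M_{11}/s^2,\ M_{22}/s^2,\ 2M_{12}/s,\ N_{11}/s^2,\ N_{12}/s,\ N_{22})$$
has components
$$g_1=x_1y_1+x_2y_2,\qquad g_2=x_2y_2+x_3y_3,\qquad g_3=y_2(x_1+s^2x_3)+x_2(s^2y_1+y_3),$$
$$g_4=y_1-1+2x_2,\qquad g_5=y_2-x_1+\tfrac12,\qquad g_6=y_3-1+s^2 .$$

Because $f_s$ is affine and $\eta=0$, every $N^k$ is a multiple of $I$. At the iterates we thus have $Pu=s^2\mu\,(I,I)$ with $\mu=(g_1+g_2+2g_4)/4$, and Step 1 reads
$$g'(z)\,dz=-g(z)+\sigma\mu\,(1,1,0,1,0,s^2).$$
The coefficients of this system are polynomials in $(z,s,\sigma)$. At $z=z^0$ and $s=0$, with $\theta=1-\sigma$, it becomes
$$2dx_1+\tfrac12dy_1=dx_3+dy_3=dy_1+2dx_2=-\theta,\qquad\tfrac12dy_2+dx_2=dy_2-dx_1=dy_3=0 .$$
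This system is nonsingular, and its solution has $dx_1=dy_2=-\theta/5$ and $dy_3=0$. The quadratic form $g_3$ takes the value $\theta^2/25$ at this solution.

By continuity and the compactness of $[\sigma_-,\sigma_+]$, there are $r_0,s_0,\Delta,c_0>0$ such that
$$\|dz\|\le\Delta,\qquad g_3(dz)\ge c_0,\qquad\mu\ge\tfrac12$$
whenever $\|z-z^0\|\le r_0$ and $s\le s_0$. At an iterate in this ball, $\|u\|\ge\|Pu\|=2s^2\mu\ge s^2$.

Put $T_0=r_0/\Delta$, and let $J$ be the first index with $\sum_{j<J}t_j>T_0$. All $z^j$ with $j<J$ lie in the ball, so it suffices to prove $J\ge c/s$. We may assume that $J$ is finite.

By the definition of $a$, the vector $\hat u^0=\hat a$ minimizes $B$ over unit vectors. Hence (1) and $p(u^k)\le p(u^0)$ give $\|u^k\|\le\|u^0\|=2s^2$. It follows that $|g_3(z^k)|\le4s$ for all $k$. For $j<J$,
$$g_3(z^{j+1})=(1-t_j)g_3(z^j)+t_j^2g_3(dz^j)\ge(1-t_j)g_3(z^j)+c_0t_j^2 .$$
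Summing, and using $g_3(z^0)=0$ and $\sum_{j<J}t_j\le T_0+1$, we obtain $c_0\sum_{j<J}t_j^2\le4s(T_0+2)$. Finally,
$$T_0^2\le J\sum_{j<J}t_j^2\le4sJ(T_0+2)/c_0 ,$$
which gives $J\ge c/s$. □

For $s=2^{-L}$ the data have $O(L)$ bits, yet halving the residual takes at least $c\,2^L$ iterations. So the method of [17, section 3.2], with centering parameters in a fixed interval $[\sigma_-,\sigma_+]\subset(0,1)$, is not polynomial, even for matrices of order two and a perfectly centered start. By contrast, the same (Alizadeh–Haeberly–Overton) direction gives polynomial algorithms for semidefinite programming in a narrow neighborhood of the central path [16].

## 4. Complementarity problems on general cones.

Monteiro and Pang left open whether a suitable set, potential, and central vector can be found for general convex cones. Lemma 1 provides the potential and the vector for every proper cone. We now write (9), for an arbitrary proper cone $\Lambda$, as a conic system. This covers the optimality conditions of linear programs in inequality form over such cones.

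Let $B_0$ be a barrier for $\Lambda$, with parameter $\nu_0$. Take $K=\Lambda^*\times\Re_+$, equipped with any barrier, and define
$$G(x,\tau)=\big(-\tau\nabla B_0(x)-f(x),\ \tau\big),$$
$$\mathcal O=\{(x,\tau):x\in\operatorname{int}\Lambda,\ G(x,\tau)\in\operatorname{int}K\}.$$
By Lemma 1(a), $(x,\tau)\in\mathcal O$ for every $x\in\operatorname{int}\Lambda$ and all large $\tau$.

**THEOREM 6.** *Let $f$ be continuous and monotone on $\Lambda$, and $C^1$ on its interior. Then the above data form a conic system, and the iterates of the algorithm satisfy:*

(a) *$G(x^k,\tau_k)\to0$ if and only if* (9) *is asymptotically feasible;*

(b) *$\{x^k\}$ is bounded if and only if* (9) *is solvable;*

(c) *every accumulation point of $\{x^k\}$ solves* (9).

*Proof.* The matrix $\tau\nabla^2B_0(x)+f'(x)$ has positive definite symmetric part, which gives (B1). The last coordinate gives (B3). For a sequence as in (B2), the limit of $\tau_j$ is positive, so $\{\nabla B_0(x^j)\}$ is bounded. By (2), $\{B_0(x^j)\}$ is bounded above. Hence the limit of $x^j$ lies in $\operatorname{int}\Lambda$, and (B2) follows.

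Put $y^k=-\tau_k\nabla B_0(x^k)\in\Lambda^*$ and $\varepsilon_k=\|u^k\|$. Then $(x^k)^Ty^k=\nu_0\tau_k$. By Theorem 1(a), the vectors $(y^k-f(x^k))/\varepsilon_k$ stay in a compact subset of $\operatorname{int}\Lambda^*$. So Lemma 5 applies, and (a) follows as in Theorem 3.

If $\{x^k\}$ has an accumulation point $\bar x$, then $\varepsilon_k\to0$ by Theorem 1(d). Along the corresponding subsequence, $y^k\to f(\bar x)$ and $(x^k)^Ty^k\to0$. This proves (c), and (b) follows from (c) and Lemma 5. □

## REFERENCES

[1] E. L. Allgower and K. Georg, *Numerical Continuation Methods*, Springer, Berlin, 1990.

[2] S. Basu and A. Mohammad-Nezhad, *On the convergence of critical points on real algebraic sets and applications to optimization*, arXiv:2506.20565, 2025.

[3] A. Dreves, *Linear and superlinear convergence of a potential reduction algorithm for generalized Nash equilibrium problems*, Minimax Theory Appl., 9 (2024), pp. 55–84.

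[4] A. Dreves, F. Facchinei, A. Fischer, and M. Herrich, *A new error bound result for generalized Nash equilibrium problems and its algorithmic application*, Comput. Optim. Appl., 59 (2014), pp. 63–84.

[5] A. Dreves, F. Facchinei, C. Kanzow, and S. Sagratella, *On the solution of the KKT conditions of generalized Nash equilibrium problems*, SIAM J. Optim., 21 (2011), pp. 1082–1108.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] L. M. Graña Drummond and Y. Peterzil, *The central path in smooth convex semidefinite programs*, Optimization, 51 (2002), pp. 207–233.

[10] O. Güler, *Barrier functions in interior point methods*, Math. Oper. Res., 21 (1996), pp. 860–885.

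[11] G. Haeser, O. Hinder, and Y. Ye, *On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods*, Math. Program., 186 (2021), pp. 257–288.

[12] A. D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl., 335 (2007), pp. 882–901.

[13] M. Karapetyants, V. Kolmogorov, and J. Zapata, *A superlinear arclength endgame for corank-one singular polynomial systems*, arXiv:2607.06329, 2026.

[14] K. Kurdyka, P. Orro, and S. Simon, *Semialgebraic Sard theorem for generalized critical values*, J. Differential Geom., 56 (2000), pp. 67–92.

[15] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[16] R. D. C. Monteiro, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM J. Optim., 8 (1998), pp. 797–812.

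[17] R. D. C. Monteiro and J.-S. Pang, *A potential reduction Newton method for constrained equations*, SIAM J. Optim., 9 (1999), pp. 729–754.

[18] Yu. E. Nesterov and M. J. Todd, *Primal-dual interior-point methods for self-scaled cones*, SIAM J. Optim., 8 (1998), pp. 324–364.

[19] L. Qi, D. Sun, and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Program., 87 (2000), pp. 1–35.

[20] M. Shida, S. Shindoh, and M. Kojima, *Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP*, SIAM J. Optim., 8 (1998), pp. 387–396.

[21] P. Speissegger, *The Pfaffian closure of an o-minimal structure*, J. Reine Angew. Math., 508 (1999), pp. 189–211.

[22] M. J. Todd, K. C. Toh, and R. H. Tütüncü, *On the Nesterov–Todd direction in semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 769–796.

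[23] T. Wang, R. D. C. Monteiro, and J.-S. Pang, *An interior point potential reduction method for constrained equations*, Math. Program., 74 (1996), pp. 159–195.
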